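# On the Number of Oblivious Transfers Needed to Realize a Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Rane and Ishwar characterized the distributions that two parties can securely sample by talk alone. We ask how far this class grows when the parties may also draw from a finite correlated source, such as oblivious transfer (OT). Talk and local randomness are unlimited, provided that protocols terminate almost surely. We show that no finite source permits perfectly secure sampling of all distributions: every cross-ratio of the target must be algebraic over the probabilities of the source. With error $\epsilon$ against semi-honest parties, almost every distribution on given finite alphabets of size at least two costs $\Theta(\log\log(1/\epsilon))$ OTs. For two uniform bits with correlation $\rho\in[1/4,1/2]$, the same law holds for almost every $\rho$ against semi-honest parties, against malicious parties, and for rational players in an explicit $4\times4$ game. With zero error, all three costs are $\Theta(\log\log N)$ when $\rho$ is a fraction with reduced denominator $N$, and no protocol exists when $\rho$ is transcendental.

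**Index Terms**—game theory, secure sampling, oblivious transfer, lower bounds

## I. Introduction

A correlated equilibrium asks a mediator to draw a pair of actions and tell each player only its own. Players who have no mediator may try to run a secure sampling protocol instead [1], [2]. Wang, Rane and Ishwar [1] determined what talk alone achieves with unconditional security. Malicious parties with cheap talk can sample exactly the distributions that consist of a public lottery followed by independent choices. The lottery may have arbitrary real probabilities, because the number of rounds need not be bounded.

The natural way to enlarge this class is to supply a source of private correlation. Oblivious transfer (OT) is the standard choice, since it suffices to evaluate any circuit securely [3], [4]. One might expect OT and unbounded talk together to give *hidden* lotteries with arbitrary real probabilities. We show that they do not, and that no other finite source does. We then find the cost of approximating such a lottery, up to a constant factor. Finally, we give games in which rational players must pay the same cost.

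The closest earlier lower bounds use the monotones of [5], [6] and the region of tension of [7]. These are information quantities controlled by the alphabet sizes, so for a pair of bits they certify at most a constant number of OTs. Our bounds tend to infinity for a pair of bits. We know of no earlier bound with this property when talk and local randomness are unlimited. Spectral obstructions are known when communication is forbidden [8], [9]. Our proofs study one transcript at a time, in the spirit of the zero-communication reductions of [10].

As for upper bounds, the usual circuit for a hidden biased coin with error $\epsilon$ has $O(\log(1/\epsilon))$ gates. Champion, shelat and Ullman [11] obtained a doubly logarithmic cost per coin by amortizing over a large batch. We obtain this cost for a single sample.

Sec. II gives the model and the results that we use. Sec. III proves the lower bounds, constructs matching protocols, and applies both to games.

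## II. Preliminaries

All targets and sources have finite alphabets, with no symbol of probability zero. Logarithms are binary unless marked, and $\|\cdot\|$ is total variation distance.

### A. Games and Equilibria

A joint distribution of actions is a *correlated equilibrium* if neither player, told only its own action, gains by playing another. Our running example is
$$P_\rho(x,y)=\frac{1+\rho xy}{4},\qquad x,y\in\{\pm1\}.$$

For $\rho\in[1/4,1/2]$, define the game $G_\rho$ as follows. Alice chooses a sign $x$ and a bet $\sigma\in\{0,1\}$. Bob chooses a sign $y$ and a bet $\tau\in\{0,1\}$. The payoffs are
$$u_1=xy+\sigma(xy-\rho)-3\tau,\qquad u_2=xy+\tau(xy-\rho)-3\sigma .$$
Both players want the signs to agree, but a player who is too confident of agreement will bet, and a bet harms the opponent.

The distribution $P_\rho$ with no bets is a correlated equilibrium with payoffs $(\rho,\rho)$. Indeed, betting on the recommended sign breaks even, and reversing it loses.

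Every Nash equilibrium is worse for both players. If either sign has nonzero mean, best responses force equal, deterministic signs and two bets, which pays $-1-\rho$. Otherwise nobody bets and the payoffs are zero.

### B. Sampling Protocols with a Source

We add a source to the model of [1]. The parties have arbitrary independent local randomness. In each round they exchange finite strings simultaneously (*cheap talk*). Speaking in turn (*polite talk*) is a special case. A missing or malformed message is replaced by a default value.

A *source* is a joint distribution $Q$. Whenever the transcript so far calls for it, a fresh sample of $Q$ is drawn, and each party privately receives its component. The *OT source* gives Alice uniform bits $(r_0,r_1)$ and gives Bob $(c,r_c)$, where $c$ is an independent uniform bit.

A protocol must terminate almost surely if at least one party is honest. We write $T$ for its transcript and $(U,V)$ for its outputs. A party's *view* consists of its randomness, its source components and $T$. The *cost* is the expected number of source samples in an honest execution.

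For a target $P=P_{X,Y}$ and an honest execution, define the random variables
$$\Lambda_A=\|P_{V|\mathrm{View}_A}-P_{Y|X}(\cdot|U)\|,\qquad \Lambda_B=\|P_{U|\mathrm{View}_B}-P_{X|Y}(\cdot|V)\|.$$

**Definition 1.** A protocol for $P$ is *$\epsilon$-secure against semi-honest parties* if, in an honest execution, the law of $(U,V)$ is within $\epsilon$ of $P$ and $E\Lambda_A,E\Lambda_B\le\epsilon$.

**Definition 2.** A protocol for $P$ is *$\epsilon$-secure against malicious parties* if the following hold. A deviating party may output its whole view.

1. If both parties are honest, the law of $(U,V)$ is within $\epsilon$ of $P$.
2. If Bob is honest, this law is within $\epsilon$ of that of a pair $(U',V')$ admitting a Markov chain $U'-\overline X-V'$ with $(\overline X,V')\sim P$.
3. The symmetric condition holds if Alice is honest.

For $\epsilon=0$ these are the definitions of [1], and we call the security *perfect*. For games we prescribe only the payoffs and leave the distribution of actions free, which strengthens the lower bounds.

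**Definition 3.** A protocol whose outputs are actions *$\epsilon$-attains* $(p_1,p_2)$ if honest play gives each player $i$ at least $p_i-\epsilon$ in expectation, and no unilateral deviation gains more than $\epsilon$.

### C. Background Results

Regard $P$ as a matrix. A *block* is its restriction to a connected component of its bipartite support graph. The *reduced form* of a block is obtained by adding together proportional rows, and then proportional columns. Two matrices are *equivalent* if they differ by permutations and positive scalings of rows and columns. A *cross-ratio* is a number
$$\frac{P(x,y)P(x',y')}{P(x,y')P(x',y)}$$
formed from four positive entries. Scaling does not change cross-ratios.

With cheap talk and no source, $P$ has a perfectly secure protocol if and only if every block has rank one [1], [12]. This is the condition that mutual information equal Wyner common information. Perfect security against malicious parties implies perfect security against semi-honest parties [1, Lem. 2], by a proof that is unaffected by a source.

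We use two facts about OT.

* **Circuits** [3]. Semi-honest parties can evaluate a Boolean circuit with private inputs and outputs using $O(1)$ OTs per gate. Each view can be simulated exactly from that party's input and output.
* **String transfer** [13], [14]. In an ideal transfer, Alice supplies $k$ strings of $n$ bits, Bob learns one of his choice, and Alice learns nothing. It can be implemented with $O(kn)$ samples of the OT source, with perfect security against either malicious party.

We also need the standard rectangle property.

**Lemma 1.** Let $t$ be an honest transcript of positive probability that uses $m$ samples, and let $R,S$ be the parties' strings of source components. There are functions $a,b\ge0$ with
$$\mu(r,s):=\Pr(R=r,S=s\mid T=t)=a(r)Q^m(r,s)b(s),\tag{1}$$
where $Q^m$ is the product distribution. Given $T=t$, the Markov chain $\mathrm{View}_A-R-S-\mathrm{View}_B$ holds.

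*Proof:* The event $T=t$ is the intersection of a condition on $R$ and Alice's randomness with a condition on $S$ and Bob's randomness. Given $(R,S)$, the two conditions are independent. Their probabilities give $a$ and $b$ after normalization. ∎

## III. Main Results

The lower bounds rest on one observation about (1). Alice's belief about Bob's sample depends only on the weights $b$, and Bob's belief about Alice's sample depends only on $a$. We can therefore combine the weights $b$ of one protocol with the weights $a'$ of another. The result has the rows of the first target and the columns of the second, which forces their cross-ratios to agree.

### A. Lower Bounds for Sampling

**Theorem 1.** For every source $Q$ and every $m\ge0$ there is a finite list $\mathcal L_m$ of matrices with the following properties.

1. Their entries are algebraic over the field $\mathbb K$ generated by the entries of $Q$.
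2. Suppose that a protocol samples $P$ with perfect security, against semi-honest or malicious parties. If, with positive probability, it uses exactly $m$ samples and its outputs lie in a given block, then the reduced form of that block is equivalent to a member of $\mathcal L_m$.

In particular, every cross-ratio of such a $P$ is algebraic over $\mathbb K$, whatever the cost of the protocol.

*Proof:* We have $\Lambda_A=\Lambda_B=0$ almost surely. This remains true when outputs with proportional rows or columns are merged, so assume that $P$ is reduced.

Let $B$ be the block. Fix a transcript that uses $m$ samples and under which $B$ has positive probability. By Lem. 1, $P_{V|R}=P_{Y|X}(\cdot|U)$ given this transcript. Distinct rows of $P$ give distinct conditional laws, so $U=f(R)$ for a function $f$. Likewise $V=g(S)$.

Let $\mathcal R_0$ and $\mathcal S_0$ consist of the strings of positive conditional probability that map to rows and columns of $B$. If $\mu(r,s)>0$, then $r\in\mathcal R_0$ exactly when $s\in\mathcal S_0$. Hence, for all $r\in\mathcal R_0$, $s\in\mathcal S_0$, and all rows $x$ and columns $y$ of $B$,
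$$
\begin{aligned}
\sum_{s'\in\mathcal S_0:\,g(s')=y}Q^m(r,s')b(s')&=c(r)B(f(r),y),\\
\sum_{r'\in\mathcal R_0:\,f(r')=x}a(r')Q^m(r',s)&=d(s)B(x,g(s)),
\end{aligned}\tag{2}
$$
with $a,b,c,d>0$. Since $B$ is connected, (2) shows that $f$ and $g$ map onto its rows and columns. Up to relabeling, there are thus finitely many *patterns* $(\mathcal R_0,\mathcal S_0,f,g)$ for each $m$.

Fix a pattern, and regard (2) as a system in unknowns $a,b,c,d>0$ and $B\ge0$. Given two solutions, one of them primed, put
$$C(x,y)=\sum_{f(r)=x,\ g(s)=y}a'(r)Q^m(r,s)b(s).$$
Summing first over $s$, or first over $r$, gives
$$\Big(\sum_{f(r)=x}a'(r)c(r)\Big)B(x,y)=C(x,y)=B'(x,y)\Big(\sum_{g(s)=y}b(s)d'(s)\Big).$$
The factors in parentheses are positive, so $B$ and $B'$ are equivalent.

By Tarski's transfer principle [15], a system of polynomial equations and inequalities over $\mathbb K$ that has a real solution also has a real solution algebraic over $\mathbb K$. For each solvable pattern, put the matrix $B$ of one such solution in $\mathcal L_m$. ∎

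For $m=0$ the only pattern gives a $1\times1$ matrix, and we recover the cheap-talk converse of [1]. For any source, only countably many of the distributions $P_\rho$ can be sampled perfectly, since $P_\rho$ has cross-ratio $(1+\rho)^2/(1-\rho)^2$.

For OT, the same equations limit the denominator of $\rho$.

**Theorem 2.** Let $\rho\in(0,1)$ be a fraction with reduced denominator $N$. Consider a protocol for $P_\rho$ that is perfectly secure against semi-honest parties. If an honest transcript of positive probability uses $m$ OTs, then
$$N\le(2\sqrt d)^{\,d},\qquad d=2\cdot3^m .$$
Hence the cost is at least $(1-o(1))\log_3\log N$ as $N\to\infty$.

*Proof:* The support matrix of one OT has rank three, so that of $m$ OTs has rank $3^m$. Let $M$ be the restriction of this $0/1$ matrix to $\mathcal R_0\times\mathcal S_0$, and define
$$H(z)_{r,s}=M_{r,s}\,\big(f(r)g(s)-z\big).$$
Then $H(z)$ has rank at most $d$ for every $z$. Each row sum and column sum of $P_\rho(x,y)(xy-\rho)$ is zero. Therefore (2) gives
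$$H(\rho)b=0,\qquad a^\top H(\rho)=0,\qquad a^\top Mb>0 .$$

Let $k$ be the rank of $H(\rho)$. Choose matrices $A_1,A_2$ with $k$ columns such that $\Delta=\det(A_1^\top H(\rho)A_2)\ne0$. Appending $a$ and $b$ as columns gives
$$\det\big([A_1,a]^\top H(z)[A_2,b]\big)=-(z-\rho)\,\Delta\, a^\top Mb+O\big((z-\rho)^2\big).$$
So some minor of $H(z)$ of order $k+1$ is a nonzero integer polynomial, and $k+1\le d$. This polynomial vanishes at $\rho$, so $N$ divides its leading coefficient.

For complex $|z|=1$, the entries of $H(z)$ have modulus at most $2$. Hadamard's inequality bounds the polynomial on the unit circle by $(2\sqrt d)^d$, and the same bound then holds for its coefficients. ∎

We now allow error. Fix alphabets with at least two symbols each. Let $\chi(P)$ be the cross-ratio on two fixed rows and two fixed columns. Call $P$ *$\kappa$-separated* if its entries are at least $\kappa$, the laws $P_{Y|X}(\cdot|x)$ are pairwise at distance at least $\kappa$, and so are the laws $P_{X|Y}(\cdot|y)$. The *leakage* of a transcript is $\lambda(t)=E[\Lambda_A+\Lambda_B\mid T=t]$.

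**Lemma 2.** Fix $Q$, $m$, $\kappa$ and $0<\epsilon\le1/2$, and let $n=|\mathrm{supp}\,Q|^m$. Consider all $\kappa$-separated $P$ for which some protocol has a transcript with $m$ samples and leakage at most $\epsilon$. Their values $\chi(P)$ form a set of outer Lebesgue measure at most
$$\big(C\log(1/\epsilon)\big)^n\epsilon,$$
where $C$ depends only on $\kappa$.

*Proof:* Implied constants depend only on $\kappa$. We may assume that $n2^n\epsilon$ is below a small constant. Otherwise the claim holds for large $C$, because $0<\chi(P)\le\kappa^{-2}$.

Condition on such a transcript. Let $f(r)$ be a symbol $x$ for which $P_{Y|X}(\cdot|x)$ is nearest to $P_{V|R=r}$, and define $g$ symmetrically. Strings of conditional probability zero are mapped arbitrarily. If $U\ne f(R)$, then $\Lambda_A\ge\kappa/2$. Thus $\Pr(U\ne f(R))$ and $\Pr(V\ne g(S))$ are $O(\epsilon)$, and
$$
\begin{aligned}
E_\mu\|P_{g(S)|R}-P_{Y|X}(\cdot|f(R))\|&=O(\epsilon),\\
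E_\mu\|P_{f(R)|S}-P_{X|Y}(\cdot|g(S))\|&=O(\epsilon).
\end{aligned}\tag{3}
$$

Call $(r,s)$ *heavy* if $\mu(r,s)\ge\epsilon$. The *type* of the transcript consists of $f$, $g$, the set of heavy pairs, and the integer $\lfloor\log\mu(r,s)\rfloor$ for each heavy pair. There are at most $(O(\log(1/\epsilon)))^n$ types.

Take two instances $(P,a,b,\mu)$ and $(P',a',b',\mu')$ of the same type. On each connected component of the graph of heavy pairs, put
$$\phi(r)=c\,\frac{a'(r)}{a(r)},\qquad \psi(s)=c\,\frac{b(s)}{b'(s)},$$
with $c$ chosen so that the least of these values on the component is $1$. Give value $1$ to strings in no heavy pair.

On a heavy pair, $\phi(r)/\psi(s)=\mu'(r,s)/\mu(r,s)\in[1/2,2]$. Hence all values lie in $[1,2^n]$. Also, $\mu\phi=\mu'\psi$ on heavy pairs, and the other pairs carry total mass at most $n2^n\epsilon$ under either side.

Sum $\mu\phi$ and $\mu'\psi$ over the pairs with $f(r)=x$ and $g(s)=y$. Apply the first line of (3) to $\mu$ and the second line to $\mu'$. We obtain
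$$u(x)P_{Y|X}(y|x)=v(y)P'_{X|Y}(x|y)+O(n2^n\epsilon),$$
where $u(x)=E_\mu[\phi(R)\mathbf 1(f(R)=x)]$ and $v(y)=E_{\mu'}[\psi(S)\mathbf 1(g(S)=y)]$.

The second line of (3) also gives $u(x)\ge\mu(f(R)=x)\ge\kappa/2$, so the left side is at least $\kappa^2/2$. Taking cross-ratios cancels $u$ and $v$, and yields $|\chi(P)-\chi(P')|=O(n2^n\epsilon)$. Summing over types proves the lemma. ∎

**Theorem 3.** For Lebesgue-almost every $P$ on the given alphabets, $\epsilon$-security against semi-honest parties costs at least
$$\big(\tfrac13-o(1)\big)\log\log(1/\epsilon)$$
OTs as $\epsilon\to0$. The same holds for $P_\rho$, for almost every $\rho\in(0,1)$.

*Proof:* Fix $\kappa>0$ and $0<c<1/3$. Let $\mathcal E_k$ be the union of the sets in Lem. 2 for leakage $2^{-k}$, over all $m\le c\log k$. Here $n=8^m\le k^{3c}$, so $\mathcal E_k$ has outer measure at most $2^{-k+o(k)}$. By the Borel–Cantelli lemma, almost every number lies in only finitely many $\mathcal E_k$.

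Suppose that $P$ is $\kappa$-separated, $\chi(P)\notin\mathcal E_k$, and $4^{-k-1}<\epsilon\le4^{-k}$. An $\epsilon$-secure protocol has $E\lambda(T)\le2\epsilon$. Thus $\lambda(T)\le2^{-k}$ with probability at least $1-2^{1-k}$. Each such transcript uses more than $c\log k$ OTs, and $\log k=\log\log(1/\epsilon)-O(1)$.

Let $\kappa\to0$ and $c\to1/3$ along sequences. The exceptional cross-ratios still form a null set. Almost every $P$, and every $P_\rho$, is $\kappa$-separated for some $\kappa$. The maps $P\mapsto\chi(P)$ and $\rho\mapsto\chi(P_\rho)$ have nonvanishing derivatives, so the preimages of this null set are null. ∎

### B. Secure Protocols for Sampling

The protocols use a jointly controlled lottery [16], that is, a function of two private inputs whose law neither input alone can change. Lotteries of this kind also underlie mediated talk for distributions with rational entries [17]. Addition modulo $N$ would need inputs of $\log N$ bits. Nonuniform inputs can be exponentially shorter.

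A *program of width $w$* reads $\ell$ bits in order. It starts in state $1$, updates its state by maps $\delta_k:[w]\times\{0,1\}\to[w]$, and outputs a sign determined by its last state.

**Lemma 3.** There is an absolute constant $w$ with the following property. Let $\rho\in[-1/2,1/2]$ be a fraction with denominator $N$. For some $\ell=O(\log\log(N+2))$ there are a finite set $\mathcal F$ of width-$w$ programs on $\{0,1\}^\ell$, a random program $\mathbf F\in\mathcal F$, and a random input $\mathbf J$, such that
$$E\,F(\mathbf J)=\rho\ \text{ for all }F\in\mathcal F,\qquad E\,\mathbf F(J)=\rho\ \text{ for all }J\in\{0,1\}^\ell .$$

*Proof:* We first reduce $\rho$ to zero by a variant of Euclid's algorithm. Put $\rho_0=\rho$. While $\rho_k\ne0$, put $\rho_{k+1}=p(\rho_k)/q(\rho_k)$, where
$$
(p(z),q(z))=\begin{cases}(16z,\ 1),&|\rho_k|\le1/32,\\ \mathrm{sgn}(\rho_k)\,(Az-16,\ z),&\text{otherwise,}\end{cases}
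$$
and $A$ is an integer nearest to $16/\rho_k$. Every $\rho_k$ lies in $[-1/2,1/2]$.

A step of the second kind at least halves the denominator. A step of the first kind does not increase it, and at most $\log N$ such steps occur in a row. So $\rho_h=0$ for some $h=O(\log^2(N+2))$.

Since $|A|\le512$, the pairs $(p,q)$ come from a fixed finite set. In both cases,
$$0<q(\rho_k)\le1,\qquad p(z)q(\rho_k)-p(\rho_k)q(z)=16(z-\rho_k).\tag{4}$$

Next we turn step $k$ into a small lottery. Index vectors by $(+,-,*)$, and define
$$\beta_*(z)=\frac{q(z)}4,\qquad \beta_\pm(z)=\frac12\Big(1-\frac{q(z)}4\pm\Big(z-\frac{p(z)}4\Big)\Big),$$
$$\alpha=\frac{q(\rho_k)}4,\qquad \bar v=\frac{\rho_k(1,1,1)-\alpha\,(1,-1,\rho_{k+1})}{1-\alpha}.$$
As $0<\alpha\le1/4$, the vector $\beta(\rho_k)$ is a probability vector and $\bar v\in[-1,1]^3$. By (4),
$$(1,-1,\rho_{k+1})\cdot\beta(z)=z-(z-\rho_k)/\alpha.\tag{5}$$
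It follows that $\bar v\cdot\beta(z)=z$ for all $z$. Hence $\bar v$ is a convex combination of the vertices of the polytope
$$\mathcal V_k=\{v\in[-1,1]^3:\ v\cdot\beta(z)=z\text{ for all }z\}.$$
This polytope depends only on $(p,q)$. The coordinates of its vertices therefore belong to a fixed finite set of rational numbers.

Each party now privately walks through the levels $k=0,1,\dots,h$.

* At level $k<h$, Alice continues with probability $\alpha$. Otherwise she stops with a random vertex $v$ of $\mathcal V_k$ whose mean is $\bar v$. At level $h$ she stops with $v=0$.
* At level $k<h$, Bob continues with probability $\beta_*(\rho_k)$, and stops with sign $e=\pm1$ with probability $\beta_\pm(\rho_k)$. At level $h$ he stops with $e=1$.

For stopping data $(i,v)$ and $(j,e)$, define the *score* to be $e$ if $j<i$, to be $v_e$ if $j=i$, and to be $v_*$ if $j>i$. We allow any integer $j\ge0$ here.

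We claim that every possible $(i,v)$ with $i\ge k$ has mean score $\rho_k$ against Bob's walk started at $k$. We also claim that every $(j,e)$ with $j\ge k$ has mean score $\rho_k$ against Alice's walk started at $k$.

For $k=h$ these scores are zero. For $k<h$ we use backward induction. If $i=k$, the mean is $v\cdot\beta(\rho_k)=\rho_k$. If $i>k$, it is $(1,-1,\rho_{k+1})\cdot\beta(\rho_k)=\rho_k$ by (5). For fixed $(j,e)$, the mean is a coordinate of $(1-\alpha)\bar v+\alpha(1,-1,\rho_{k+1})$, and each coordinate equals $\rho_k$. This proves both claims.

It remains to turn scores into signs. Choose an absolute constant $D$ such that $D(1+s)/2$ is an integer for every possible score $s$. Each party adds to its data a uniform residue modulo $D$. The output is $+1$ exactly when the sum of the residues, reduced to $\{0,\dots,D-1\}$, is less than $D(1+s)/2$. This sign has mean $s$ whenever either residue is uniform.

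Alice's data define $F$. The input $J$ encodes $j$ in $\lceil\log(h+1)\rceil$ bits, followed by $O(1)$ bits for $e$ and Bob's residue, in such a way that every string is a valid encoding. A program compares $j$ with $i$ using three states and then stores the remaining bits. ∎

Part 2 of the next theorem evaluates these programs by masked table lookup, as in [18]. Bob audits Alice secretly, as with the watchlists of [19]. Perfect malicious security from OT for other classes of functions was studied in [20].

**Theorem 4.** The following protocols exist, each using a fixed number of OTs.

1. For every $P$, a protocol that is $\epsilon$-secure against semi-honest parties and uses $O(\log\log(1/\epsilon))$ OTs as $\epsilon\to0$. The constant depends on $P$.
2. For every fraction $\rho\in[1/4,1/2]$ with denominator $N$, a protocol for $P_\rho$ that is perfectly secure against malicious parties and uses $O(\log\log(N+2))$ OTs. The constant is absolute.

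*Proof of part 1:* By the chain rule, a sample of $P$ is a function of finitely many independent bits. After complementing, each bit equals one with some probability $p\in(0,1/2]$. Write $p=2^{-d}p'$ with $p'\in(1/4,1/2]$. The bit is then the AND of $d$ fair bits and one bit of bias $p'$. So $P$ is the output law of a fixed circuit on independent bits with biases in $[1/4,1/2]$.

Round these biases to fractions in the same interval with denominator $O(1/\epsilon)$, so that the new output law $\widetilde P$ is within $\epsilon/2$ of $P$. Produce each bit as $\mathbf F(\mathbf J)$ from an independent copy of Lem. 3, with Alice supplying $\mathbf F$ and Bob supplying $\mathbf J$. A width-$w$ program given as input can be evaluated with $O(\ell)$ gates. The parties evaluate the whole circuit securely.

By Lem. 3, the bits are jointly independent of either party's inputs. The protocol is therefore perfectly secure for $\widetilde P$. Relative to $P$, both $E\Lambda_A$ and $E\Lambda_B$ are at most $2\|\widetilde P-P\|\le\epsilon$. ∎

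*Proof of part 2:* We may work with ideal string transfers. Extend each program to the state set $\Gamma=[w]\times\{\pm1\}$. Transitions preserve the added sign, and the output is multiplied by it.

A *seed* consists of a program $F\in\mathcal F$, a sign $\xi$, and permutations $\pi_0,\dots,\pi_{\ell-1}$ of $\Gamma$. It has $O(\ell)$ bits. Let $\pi_\ell:\Gamma\to\{\pm1\}$ denote the output map. The seed generates a *copy*, which consists of the start label $\pi_0(1,\xi)$ and the tables
$$(\pi_{k-1}(\gamma),z)\ \longmapsto\ \pi_k(\delta_k(\gamma,z)),\qquad k=1,\dots,\ell .$$
Each table has $4w$ entries. Following the tables on input $J$ gives $\xi F(J)$.

Let $K=64w^2$. The protocol is as follows.

1. Alice draws a uniform sign $U_0$ and $K$ independent seeds. In each seed, the program is distributed as $\mathbf F$ and the other parts are independent and uniform.
2. Bob draws a uniform $i\in[K]$. By one transfer he obtains $U_0\xi_i$ and all seeds except the $i$th.
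3. For each copy, Alice sends the start label, and Bob reads one entry of each table in turn by a transfer. In copy $i$ he follows the tables on a fresh input $\mathbf J$. In the other copies he reads independent uniform entries. He checks that the disclosed seeds are legal and agree with these entries and start labels.
4. If all checks pass, Bob sets $V_0$ to the product of $U_0\xi_i$ and the result of copy $i$. Otherwise he sets $V_0$ to a fresh uniform sign. He does not announce which case occurred.
5. The parties simultaneously exchange fresh uniform signs, with product $Z$. They output $U=ZU_0$ and $V=ZV_0$.

The cost is $O(\ell)$. In an honest execution $V=U\,\mathbf F(\mathbf J)$, so the outputs have law $P_\rho$.

*Alice deviates.* She learns nothing before step 5, so fix everything that she supplies. Call a copy *valid* if some seed generates it. The result of a valid copy has mean $\pm\rho$ by Lem. 3, and it is independent of the checks on the other copies. If all copies are valid, then $|EV_0|\le\rho$.

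Suppose that $n\ge1$ copies are invalid. Whatever seeds are disclosed, each checked invalid copy passes with probability at most $\theta=1-1/(4w)$, independently of the others. Separating the valid and invalid choices of $i$ gives
$$|EV_0|\le\theta\rho+\frac{n\theta^{n-1}}K\le\theta\rho+\frac{4w}{K}\le\rho .$$
Here we used $n\theta^{n-1}\le\sum_{j\ge0}\theta^j=4w$ and $\rho\ge1/4$.

*Bob deviates.* The string that he obtains in step 2 is independent of seed $i$. Fix this string and his randomness. His information about $U_0$ is then exactly his information about $\xi=\xi_i$.

Each label that he receives from copy $i$ is masked by a fresh permutation. The labels are therefore independent and uniform, and independent of $(F,\xi)$. Condition on all the labels. This fixes his queries, including their input bits $J$.

If a query uses the label just received, the hidden state is unchanged before the next transition. If it uses another label, the hidden state jumps uniformly to one of the other $2w-1$ states. On functions of the state that are odd in the added sign, such a jump acts as multiplication by $-1/(2w-1)$. The output map is odd, and transitions preserve oddness. After $d$ jumps, the final sign $O$ thus satisfies
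$$E[O\mid\xi,\text{labels}]=\Big(\frac{-1}{2w-1}\Big)^{d}\xi\,E\,\mathbf F(J)=\Big(\frac{-1}{2w-1}\Big)^{d}\rho\,\xi .$$
Since $\xi$ is uniform, Bayes' rule gives $|E[\xi\mid O,\text{labels}]|\le\rho$.

*Verification of Defn. 2.* Suppose that Bob is honest, and let $W$ be Alice's final view. Step 5 makes $V$ uniform, and the bound above gives $|E[V\mid W]|\le\rho$. Given $W$, draw a sign $\overline X$ with mean $E[V\mid W]/\rho$. Then draw a sign $V'$ with mean $\rho\overline X$.

The sign $\overline X$ is uniform, so $(\overline X,V')\sim P_\rho$. The chain $W-\overline X-V'$ holds, and $(W,V')$ has the same law as $(W,V)$. The case of honest Alice is identical. ∎

### C. Rational Protocols for Games

Rational players can sometimes sample more distributions than malicious parties can [1]. In $G_\rho$, however, any information beyond the recommendation makes some bet profitable. The incentive constraints therefore enforce privacy.

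For $\rho\in[1/4,1/2]$, let $m_{\rm sh}(\rho,\epsilon)$ and $m_{\rm mal}(\rho,\epsilon)$ be the infimal OT costs of sampling $P_\rho$ under Defn. 1 and Defn. 2. Let $m_{\rm rat}(\rho,\epsilon)$ be the infimal OT cost of $\epsilon$-attaining $(\rho,\rho)$ in $G_\rho$.

**Lemma 4.** Let $\epsilon\ge0$. A protocol for $P_\rho$ that is $\epsilon$-secure against malicious parties $16\epsilon$-attains $(\rho,\rho)$ when its outputs are played without bets. If a protocol $\epsilon$-attains $(\rho,\rho)$, then its output signs sample $P_\rho$ with $25\epsilon$-security against semi-honest parties. Hence
$$m_{\rm sh}(\rho,400\epsilon)\le m_{\rm rat}(\rho,16\epsilon)\le m_{\rm mal}(\rho,\epsilon).$$

*Proof:* The first claim follows as in [1, Lem. 3]. The payoffs lie in an interval of length $8$, and $P_\rho$ without bets is a correlated equilibrium. So honest play earns at least $\rho-8\epsilon$, and a deviation earns at most $\rho+8\epsilon$.

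For the second claim, let $(U,\sigma)$ and $(V,\tau)$ be the honest actions. Put
$$Z=E[UV-\rho\mid\mathrm{View}_A],\qquad c=E[UV]-\rho,\qquad s=E\sigma+E\tau .$$
Alice may follow the protocol, keep $U$, and bet exactly when $Z>0$. This gains at most $\epsilon$, so
$$c\le EZ_+\le\epsilon+E[\sigma Z]\le\epsilon+E\sigma .$$
Likewise $c\le\epsilon+E\tau$. Adding the two payoffs gives
$$-2\epsilon\le E[u_1+u_2]-2\rho\le2c-2s\le2\epsilon-s .$$
Thus $s\le4\epsilon$ and $-\epsilon\le c\le3\epsilon$, and so $E|Z|=2EZ_+-c\le11\epsilon$. Since $\Lambda_A=|Z|/2$, this bounds $E\Lambda_A$. The bound on $E\Lambda_B$ is symmetric.

These bounds also give $|EV-\rho EU|\le11\epsilon$ and $|EU-\rho EV|\le11\epsilon$. As $\rho\le1/2$, we have $|EU|,|EV|\le22\epsilon$. The law of $(U,V)$ is therefore within $(|EU|+|EV|+|c|)/2\le25\epsilon$ of $P_\rho$. ∎

**Theorem 5.** Let $\rho\in[1/4,1/2]$, and let $m$ be any of $m_{\rm sh}$, $m_{\rm mal}$ and $m_{\rm rat}$.

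1. If $\rho$ is transcendental, no zero-error protocol exists, even one of infinite expected cost.
2. If $\rho$ has reduced denominator $N$, then $m(\rho,0)=\Theta(\log\log N)$ as $N\to\infty$, with absolute constants.
3. For almost every $\rho$, $m(\rho,\epsilon)=\Theta(\log\log(1/\epsilon))$ as $\epsilon\to0$.

*Proof:* By Lem. 4, it suffices to prove the lower bounds for semi-honest parties and the upper bounds for malicious parties. Part 1 follows from Thm. 1, because $\mathbb K=\mathbb Q$ for OT. Part 2 follows from Thm. 2 and Thm. 4. The lower bound in part 3 is Thm. 3.

For the remaining upper bound, run the perfect protocol for a fraction $\rho'\in[1/4,1/2]$ with $|\rho-\rho'|\le\epsilon$ and denominator $O(1/\epsilon)$. Replacing $P_{\rho'}$ by $P_\rho$ changes each law in Defn. 2 by at most $\epsilon/2$. ∎

Table I collects the results.

**Table I. OT cost of two-party sampling, with $\rho\in[1/4,1/2]$**

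| Target | Error | Parties | Cost |
|---|---|---|---|
| Almost every $P$ (alphabet sizes $\ge2$) | $0$ | semi-honest, malicious | no protocol |
| Almost every $P$ (alphabet sizes $\ge2$) | $\epsilon$ | semi-honest | $\Theta(\log\log(1/\epsilon))$ |
| $P_\rho$, transcendental $\rho$ | $0$ | semi-honest, malicious, rational in $G_\rho$ | no protocol |
| $P_\rho$, reduced denominator $N$ | $0$ | semi-honest, malicious, rational in $G_\rho$ | $\Theta(\log\log N)$ |
| $P_\rho$, almost every $\rho$ | $\epsilon$ | semi-honest, malicious, rational in $G_\rho$ | $\Theta(\log\log(1/\epsilon))$ |

The lower bounds for rational players use the fact that betting exactly breaks even in $G_\rho$, and we make no claim about equilibria whose incentive constraints are all strict. We have not determined the leading constants. We also leave open whether $P_\rho$ can be sampled perfectly from OT when $\rho$ is algebraic but irrational.
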